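\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\opt}{\mathbf{o}}
\begin{document}
\title{A Short Proof of the Distortion Bounds for Constrained Distributed Two-Facility Location with Max-Variant Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof for Constrained Distributed Two-Facility Location}
\institute{}
\maketitle

\begin{abstract}
Agents on the real line are partitioned into groups, two facilities must be placed at different members of a multiset of candidate locations, and each agent pays her distance to the farther facility. A distributed mechanism picks two representative locations for each group and then chooses the facilities from the representatives, using no other information. Xu, Liu and Fang bounded the distortion of deterministic strategyproof mechanisms of this kind under four social objectives. We give a short, self-contained proof of all their bounds: the upper bounds follow from one inequality, and the lower bounds from one family of two-group instances. For the Average-of-Average, Max-of-Max, Max-of-Average and Average-of-Max costs, we recover the best known upper bounds $7$, $3$, $2+\sqrt5$ and $2+\sqrt5$, and prove the lower bounds $5$, $3$, $2+\sqrt5$ and $3$. The first and third lower bounds improve on earlier ones, and the third closes the gap for the Max-of-Average cost.

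\keywords{Mechanism design without money \and Facility location \and Strategyproof \and Distributed \and Distortion}
\end{abstract}

\section{Introduction}

A planner who places facilities according to reported addresses has to expect false reports. Approximate mechanism design without money, introduced by Procaccia and Tennenholtz \cite{PT}, asks how much efficiency must be given up to make lying useless; Chan et al.\ \cite{survey} survey the area.

More efficiency is lost when the decision is made in two stages, with each group of agents nominating representatives and the planner seeing only the nominations. The worst-case ratio between the resulting social cost and the optimum is called the distortion of the mechanism \cite{FMV}.

Xu, Liu and Fang \cite{XLF} studied this ratio for two facilities that are restricted to candidate locations on a line, when each agent needs both facilities and pays the distance to the farther one (the max-variant cost). They proved constant upper and lower bounds for four objectives, and a later version with Voudouris \cite{XLFV} improved two of them. Both papers treat the objectives one at a time. In \cite{XLF}, three of the upper bounds take six cases each, according to the order of the chosen and the optimal facilities, and each lower bound takes its own chain of five or six instances. This paper shows that one argument suffices in each direction.

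\subsection{Our Results}

We reprove the main result of \cite{XLF}, which consists of the strategyproofness of the $(\alpha,\beta)$-Quantile mechanisms and the eight bounds credited to that paper in Table~\ref{tab:results}. Each bound that we prove is at least as strong as its counterparts in \cite{XLF,XLFV}. The upper bounds hold for all candidate multisets and all numbers and sizes of groups. The lower bounds hold for all deterministic strategyproof mechanisms that are distributed in the sense of \cite{XLF}, as recalled in Section~\ref{sec:prelim}. They use only the candidates $\{0,0,1,1\}$ and at most two groups.

\begin{table}\centering
\caption{Distortion of deterministic strategyproof distributed mechanisms on the line. Improvements over both earlier papers are in bold.}\label{tab:results}
\setlength{\tabcolsep}{4pt}\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|c|c|c|c|c|c|}
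\hline
 & \multicolumn{3}{c|}{Upper bound} & \multicolumn{3}{c|}{Lower bound}\\
\cline{2-7}
Social objective & \cite{XLF} & \cite{XLFV} & Here & \cite{XLF} & \cite{XLFV} & Here\\
\hline
Average-of-Average & $9$ & $7$ & $7$ & $3$ & $3$ & {\boldmath$5$}\\
Max-of-Max & $3$ & $3$ & $3$ & $3$ & $3$ & $3$\\
Max-of-Average & $2+\sqrt5$ & $2+\sqrt5$ & $2+\sqrt5$ & $\frac72$ & $\frac{3+\sqrt{17}}2$ & {\boldmath$2+\sqrt5$}\\
Average-of-Max & $2+\sqrt5$ & $2+\sqrt5$ & $2+\sqrt5$ & $3$ & $3$ & $3$\\
\hline
\end{tabular}
\end{table}

A Quantile mechanism returns the favorite pair of one agent, whose location we call the pivot. The difference between the costs of any two pairs is a monotone function of the agent's location. So all agents on one side of the pivot weakly prefer the output to the optimum, wherever the four facilities lie. This gives one inequality for all objectives (Lemma~\ref{lem:upper}), and each upper bound reduces to counting the agents on either side of the pivot. Each lower bound comes from choosing two parameters in one instance (Lemma~\ref{lem:lower}).

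\subsection{Related work}

The proofs below use no outside result, but several of their ideas have earlier sources.

\textbf{Heterogeneous facility location.} The max-variant cost with candidate locations was studied without groups by Zhao et al.\ \cite{Zhao} and by Lotfi and Voudouris \cite{LV}. Zhao et al.\ observed that preferences over adjacent pairs are single-peaked, so that choosing the favorite pair of an order statistic is strategyproof, in the spirit of Moulin \cite{Moulin}. Theorem~\ref{thm:sp} is a two-level form of this fact. Caragiannis et al.\ \cite{CSV} used a triangle inequality for costs such as the distance to the farthest member of a committee. We use it for pairs.

\textbf{Distributed facility location.} For one facility with candidate locations and groups of equal size, Filos-Ratsikas and Voudouris \cite{FV} proved a tight bound of $7$ for strategyproof mechanisms under the total cost. Anshelevich et al.\ \cite{AFV} introduced the four objectives, worked with general monotone subadditive objectives, and proved lower bounds of $2+\sqrt5$ for ordinal single-winner mechanisms. Voudouris \cite{Vou} matched these on the line with single-facility quantile mechanisms. His proofs and the proof of the bound $7$ in \cite{XLFV} are the closest to our upper bound. They charge the loss of the agents who prefer the optimum to those who prefer the output, a standard step in metric distortion \cite{ABEPS}, and they do so separately for each objective and each relative position of the two solutions. Lemma~\ref{lem:upper} does it once.

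Our lower bound follows the pattern of \cite{FV,AFV}: force the representatives of a group, then move agents without changing their preferences. The multiset $\{0,0,1,1\}$ and the move in Lemma~\ref{lem:move} already appear in \cite{XLF}. What we add is a single construction that serves all four objectives and copes with the mixed pair $(0,1)$, which has no analogue for one facility. Related models allow a facility anywhere on the line \cite{FKVZ}, or only at the locations of agents \cite{DKV}.

\section{Preliminaries}\label{sec:prelim}

An instance consists of a set $N$ of agents with locations $x_i\in\mathbb R$, a partition of $N$ into $k\ge1$ nonempty groups $N_1,\dots,N_k$ of sizes $n_1,\dots,n_k$, and a finite multiset $A\subset\mathbb R$ of at least two candidates. A \emph{pair} $\w=(w_1,w_2)$ consists of two different members of $A$, which may lie at the same point. As in \cite{XLF}, pairs with the same coordinates are identified. An agent at $x$ has cost
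\[
c(x,\w)=\max\{|x-w_1|,|x-w_2|\}.
\]

\noindent\textbf{Distributed Mechanism.} All mechanisms are deterministic. For a given $A$, a distributed mechanism has two steps.
\begin{itemize}
\item[$\bullet$] Step 1. Each group receives a pair of \emph{representatives}, by a rule that is common to all groups and sees only the reports of that group.
\item[$\bullet$] Step 2. The output is a pair of candidates taken from the representatives, by a rule that sees only the list of representatives.
\end{itemize}
These are the requirements (P1)--(P3) of \cite{XLF}. When $k=1$, the output consists of the two representatives of the only group.

\smallskip\noindent\textbf{Social Objectives.} For a vector $v\in\mathbb R_{\ge0}^N$, let
\begin{align*}
\mathrm{AoA}(v)&=\frac1k\sum_{d}\frac1{n_d}\sum_{i\in N_d}v_i, &
\mathrm{MoM}(v)&=\max_d\max_{i\in N_d}v_i,\\
\mathrm{MoA}(v)&=\max_d\frac1{n_d}\sum_{i\in N_d}v_i, &
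\mathrm{AoM}(v)&=\frac1k\sum_d\max_{i\in N_d}v_i .
\end{align*}
These are the Average-of-Average, Max-of-Max, Max-of-Average and Average-of-Max costs, and $F$ denotes any one of them. Each is monotone, subadditive and positively homogeneous. We write $F(\w)$ for the value of $F$ on the cost vector $(c(x_i,\w))_{i\in N}$, and $F[S]$ for its value on the indicator vector $\chi_S$ of a set $S\subseteq N$. Note that $0<F[S]\le1$ for nonempty $S$.

\smallskip\noindent\textbf{Strategyproofness.} A mechanism is \emph{strategyproof} if, whatever the others report, no agent can lower her cost by reporting a false location.

\smallskip\noindent\textbf{Distortion.} The \emph{distortion} of a mechanism under $F$ is the least $\rho$ such that, on every instance, its output $\w$ satisfies $F(\w)\le\rho\,F(\opt)$ for all pairs $\opt$. It is infinite if there is no such $\rho$.

\smallskip
A point $x$ ranks the candidates by their distance from $x$. Ties go to the left, as in \cite{XLFV}, and copies of a point are ranked in a fixed order. Let $t(x)$ and $s(x)$ be the first and second candidates in this ranking. The pair $(t(x),s(x))$ minimizes $c(x,\cdot)$. For $\alpha\in[0,1]$, the \emph{$\alpha$-quantile} of a list of $\ell$ numbers is its $\max\{1,\lceil\alpha\ell\rceil\}$-th smallest entry. The mechanisms of \cite{XLF} have parameters $\alpha,\beta\in[0,1]$.

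\medskip\noindent\textbf{$(\alpha,\beta)$-Quantile Mechanism}
\begin{itemize}
\item[$\bullet$] Step 1. Let $q_d$ be the $\alpha$-quantile of the reports of group $d$. The representatives of the group are $t(q_d)$ and $s(q_d)$.
\item[$\bullet$] Step 2. Let $w_1$ be the $\beta$-quantile of the list $t(q_1),\dots,t(q_k)$. Replace every entry $t(q_d)$ that equals $w_1$ by $s(q_d)$, and let $w_2$ be the $\beta$-quantile of the new list. Output $(w_1,w_2)$.
\end{itemize}

The \emph{pivot} $p$ is the $\beta$-quantile of $q_1,\dots,q_k$. It is the report of some agent.

\begin{lemma}\label{lem:pivot}
The $(\alpha,\beta)$-Quantile mechanism outputs $(t(p),s(p))$.
\end{lemma}
\begin{proof}
The point of a fixed set nearest to $x$ is a nondecreasing function of $x$, and nondecreasing functions commute with quantiles. For the set $A$, this gives $w_1=t(p)$. The $d$-th entry of the new list is the point nearest to $q_d$ in $A$ with one copy of $w_1$ removed. For that set, the same fact gives $w_2=s(p)$. \qed
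\end{proof}

\begin{theorem}\label{thm:sp}
For all $\alpha,\beta\in[0,1]$, the $(\alpha,\beta)$-Quantile mechanism is strategyproof.
\end{theorem}
\begin{proof}
Suppose that an agent at $x$ lies, changing the pivot from $p$ to $p'$ and the output from $\w$ to $\w'$. The pivot is below a threshold exactly when enough groups have enough reports below that threshold. If $x<p$, the lie cannot enlarge the set of agents who report below $p$, so $p'\ge p$. Likewise, $x>p$ implies $p'\le p$. Thus $p$ lies weakly between $x$ and $p'$.

If $c(x,\w')<c(x,\w)$, then $x$ ranks both members of $\w'$ above some member $a$ of $\w$. So does $p'$, since its top two candidates form $\w'$. The points that rank one given candidate above another form an interval. Hence $p$ also ranks two candidates above $a$, contradicting Lemma~\ref{lem:pivot}. \qed
\end{proof}

\noindent\textbf{One inequality for the upper bounds.} Let $L=\{i:x_i\le p\}$ and $R=\{i:x_i\ge p\}$. Both sets are nonempty. By the definition of a quantile:
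\begin{itemize}
\item[(L)] at least $\beta k$ groups have at least an $\alpha$ fraction of their agents in $L$;
\item[(R)] at least $(1-\beta)k$ groups, and at least one, have $q_d\ge p$. Each of them has at least a $1-\alpha$ fraction of its agents, and at least one agent, in $R$.
\end{itemize}

\begin{lemma}\label{lem:upper}
The output $\w$ of the $(\alpha,\beta)$-Quantile mechanism satisfies, for every pair $\opt$,
\[
F(\w)\le\Bigl(1+2\max_{S\in\{L,R\}}\frac{F[N\setminus S]}{F[S]}\Bigr)F(\opt).
\]
\end{lemma}
\begin{proof}
We have $c(x,\w)=\bigl|x-\frac{w_1+w_2}2\bigr|+\frac{|w_1-w_2|}2$, and similarly for $\opt$. A function of the form $|x-m|-|x-m'|$ is monotone in $x$, so $c(x,\w)-c(x,\opt)$ is monotone too. It is at most $0$ at $p$ by Lemma~\ref{lem:pivot}. Hence, for $S=L$ or for $S=R$, every $i\in S$ has $c(x_i,\w)\le c(x_i,\opt)$.

Let $j\in S$ minimize $c(x_j,\opt)$, and call the minimum $\lambda$. For every agent $i$ and each $a\in\{w_1,w_2\}$,
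\[
|x_i-a|\le|x_i-o_1|+|o_1-x_j|+|x_j-a|\le c(x_i,\opt)+2\lambda .
\]
So all agents $i$ satisfy
\[
c(x_i,\w)\le c(x_i,\opt)+2\lambda\,\chi_{N\setminus S}(i)
\qquad\text{and}\qquad
\lambda\,\chi_S(i)\le c(x_i,\opt).
\]
Applying $F$ gives $F(\w)\le F(\opt)+2\lambda F[N\setminus S]$ and $\lambda F[S]\le F(\opt)$. Eliminating $\lambda$ proves the lemma. \qed
\end{proof}

\noindent\textbf{One instance for the lower bounds.} Fix $A=\{0,0,1,1\}$, and write $\zero=(0,0)$ and $\one=(1,1)$. Every pair other than $\zero$ has a facility at $1$, so it costs every agent at least as much as $\one$ does. In particular, an agent to the left of $\frac12$ strictly prefers $\zero$ to every other pair. The same holds with $\zero$ and $\one$, and left and right, exchanged.

\begin{lemma}\label{lem:move}
For a strategyproof mechanism, moving agents within $(-\infty,\frac12)$ does not affect whether the output is $\zero$. Moving agents within $(\frac12,\infty)$ does not affect whether the output is $\one$.
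\end{lemma}
\begin{proof}
Move one agent at a time. If only one of her two locations in $(-\infty,\frac12)$ yields $\zero$, then at the other she gains by reporting it. The second claim is symmetric. \qed
\end{proof}

For rational $\mu\in[0,1)$ and real $\tau\ge0$, let $J(\mu,\tau)$ be an instance with two groups of the same size $n$, where $\mu n$ is an integer:
\begin{itemize}
\item all agents of group 1 are at $-\tau$;
\item in group 2, $\mu n$ agents are at $0$ and the others are at $\frac12$.
\end{itemize}
The average costs of the two groups are $\tau$ and $\frac{1-\mu}2$ under $\zero$, and $1+\tau$ and $\frac{1+\mu}2$ under $\one$. For $\mu=0$, these are also their maximum costs.

\begin{lemma}\label{lem:lower}
Let a strategyproof distributed mechanism have finite distortion $\rho$ under $F$. Suppose that either $\mu=0$, or $\mu>0$, $F\in\{\mathrm{AoA},\mathrm{MoA}\}$ and $\rho<\frac2\mu-1$. Then $F(\one)\le\rho\,F(\zero)$ in $J(\mu,\tau)$.
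\end{lemma}
\begin{proof}
When groups 1 and 2 have representatives $\zero$ and $\one$, respectively, Step~2 returns a fixed pair. We may assume that this pair is not $\zero$. Otherwise, reflect the mechanism about $\frac12$ and exchange the names of the two groups, which turns that output into $\one$.

Let $\theta>0$ be small. Consider a single group with $\mu n$ agents at $\frac12-\theta$ and the others at $1$. Here $F(\zero)>\rho F(\one)$: if $\mu=0$, then $F(\one)=0<F(\zero)$, and otherwise $F(\zero)/F(\one)$ tends to $\frac{1-\mu/2}{\mu/2}=\frac2\mu-1>\rho$ as $\theta\to0$. So the output is $\one$. By Lemma~\ref{lem:move}, it remains $\one$ when the agents at $1$ move to $\frac12+\theta$. The resulting group therefore has representatives $\one$. In the same way, a group located entirely at $0$, and hence a group located entirely at $-\tau$, has representatives $\zero$.

Take the group at $-\tau$ as group 1 and the group at $\frac12\pm\theta$ as group 2. By our assumption, the output is not $\zero$. In this two-group instance, move the agents at $\frac12-\theta$ to $0$. By Lemma~\ref{lem:move}, the new output $\w$ is still not $\zero$, so $F(\one)\le F(\w)\le\rho F(\zero)$. As $\theta\to0$, this instance tends to $J(\mu,\tau)$, and the inequality $F(\one)\le\rho F(\zero)$ persists by continuity. \qed
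\end{proof}

\begin{remark}
The last move may change the representatives of group 2, for example to $(0,1)$. This does no harm, because Lemma~\ref{lem:move} is applied there to the final output.
\end{remark}

In the lower bounds below, $\rho$ is the distortion of the mechanism in question, and we may assume that it is finite.

\section{Average-of-Average cost}

\begin{theorem}
Under $\mathrm{AoA}$, the $(\frac12,\frac12)$-Quantile mechanism has distortion at most $7$.
\end{theorem}
\begin{proof}
By (L) and (R), each $S\in\{L,R\}$ has $\mathrm{AoA}[S]\ge\frac14$, and so $\mathrm{AoA}[N\setminus S]=1-\mathrm{AoA}[S]\le\frac34$. Lemma~\ref{lem:upper} gives $1+2\cdot3=7$. \qed
\end{proof}

\begin{theorem}
Under $\mathrm{AoA}$, every strategyproof distributed mechanism has distortion at least $5$.
\end{theorem}
\begin{proof}
If $\rho<5$, then Lemma~\ref{lem:lower} applies to $J(\frac13,0)$. There $\mathrm{AoA}(\zero)=\frac16$ and $\mathrm{AoA}(\one)=\frac56$, so $\rho\ge5$, a contradiction. \qed
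\end{proof}

\section{Max-of-Max cost}

\begin{theorem}
Under $\mathrm{MoM}$, every $(\alpha,\beta)$-Quantile mechanism has distortion at most $3$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:upper} with $\mathrm{MoM}[S]=1$ and $\mathrm{MoM}[N\setminus S]\le1$. \qed
\end{proof}

\begin{theorem}
Under $\mathrm{MoM}$, every strategyproof distributed mechanism has distortion at least $3$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:lower} to $J(0,\frac12)$, where $\mathrm{MoM}(\zero)=\frac12$ and $\mathrm{MoM}(\one)=\frac32$. \qed
\end{proof}

\section{Max-of-Average cost}

For $0<u<1$, let $B(u)=\max\bigl\{1+\frac{2(1-u)}u,\,1+\frac2{1-u}\bigr\}$. The number $\gamma=\frac{3-\sqrt5}2$ satisfies $(1-\gamma)^2=\gamma$, and therefore
\begin{equation}\label{eq:gamma}
B(\gamma)=\frac2\gamma-1=1+\frac2{1-\gamma}=2+\sqrt5 .
\end{equation}

\begin{theorem}
Under $\mathrm{MoA}$, the $(\alpha,1)$-Quantile mechanism with $0<\alpha<1$ has distortion at most $B(\alpha)$. For $\alpha=\gamma$, this is $2+\sqrt5$.
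\end{theorem}
\begin{proof}
By (L), every group has at least an $\alpha$ fraction of its agents in $L$, so $\mathrm{MoA}[L]\ge\alpha$ and $\mathrm{MoA}[N\setminus L]\le1-\alpha$. By (R), $\mathrm{MoA}[R]\ge1-\alpha$, while $\mathrm{MoA}[N\setminus R]\le1$. Apply Lemma~\ref{lem:upper}. \qed
\end{proof}

\begin{theorem}
Under $\mathrm{MoA}$, every strategyproof distributed mechanism has distortion at least $2+\sqrt5$.
\end{theorem}
\begin{proof}
Suppose that $\rho<2+\sqrt5$. By \eqref{eq:gamma}, Lemma~\ref{lem:lower} applies to every rational $\mu\in(0,\gamma)$. With $\tau=\frac{1-\mu}2$, we have $\mathrm{MoA}(\zero)=\tau$ and $\mathrm{MoA}(\one)=1+\tau$ in $J(\mu,\tau)$, so $\rho\ge1+\frac2{1-\mu}$. Letting $\mu\to\gamma$ gives $\rho\ge2+\sqrt5$, a contradiction. \qed
\end{proof}

\section{Average-of-Max cost}

\begin{theorem}
Under $\mathrm{AoM}$, the $(1,\beta)$-Quantile mechanism with $0<\beta<1$ has distortion at most $B(\beta)$. For $\beta=\gamma$, this is $2+\sqrt5$.
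\end{theorem}
\begin{proof}
By (L), at least $\beta k$ groups are contained in $L$, so $\mathrm{AoM}[L]\ge\beta$ and $\mathrm{AoM}[N\setminus L]\le1-\beta$. By (R), at least $(1-\beta)k$ groups meet $R$, so $\mathrm{AoM}[R]\ge1-\beta$, while $\mathrm{AoM}[N\setminus R]\le1$. Apply Lemma~\ref{lem:upper}. \qed
\end{proof}

\begin{theorem}
Under $\mathrm{AoM}$, every strategyproof distributed mechanism has distortion at least $3$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:lower} to $J(0,0)$, where $\mathrm{AoM}(\zero)=\frac14$ and $\mathrm{AoM}(\one)=\frac34$. \qed
\end{proof}

\section{Conclusions and Future Work}

All the bounds of \cite{XLF} follow from Lemmas~\ref{lem:upper} and~\ref{lem:lower} by short calculations. The same lemmas show that the best distortion of a deterministic strategyproof distributed mechanism for the Max-of-Average cost is exactly $2+\sqrt5$. Two gaps remain open: the best distortion lies in $[5,7]$ for the Average-of-Average cost, and in $[3,2+\sqrt5]$ for the Average-of-Max cost. For the former, no choice of parameters $\alpha,\beta\in(0,1)$ beats $7$ \cite{XLFV}. It would be interesting to know whether a mechanism can do better by letting a divided group nominate two distant representatives.

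\end{document}
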